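\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\bA}{{\mathbb A}}
\newcommand{\bG}{{\mathbb G}}
\newcommand{\bZ}{{\mathbb Z}}

\begin{document}

\title[Lower Bounds for Multilevel PCG Iterations]
{Lower Bounds on Multilevel PCG Iteration Counts for Reaction-Diffusion Problems with Discontinuous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{65F10, 65N30, 65N55}
\keywords{Reaction-Diffusion Equations, Conjugate Gradients, Multigrid, BPX, Discontinuous Coefficients, Lower Bounds}

\begin{abstract}
We construct a reaction-diffusion problem on a fixed geometry for which conjugate gradients, preconditioned by BPX or by the multigrid V-cycle, needs at least $ch^{-1/4}$ iterations in exact arithmetic. The domain is a three-dimensional box made of two materials. Its meshes have a fixed, sufficiently large aspect ratio, and the smoother is point Gauss-Seidel in a four-color ordering. In the worst case over right-hand sides and over coefficients with diffusion contrast $\cJ(\omega)$ and reaction contrast $\cJ(\rho)$, the V-cycle preconditioned method needs a number of iterations of exact order $\min\{\cJ(\omega),\cJ(\rho),h^{-1}\}^{1/4}$ to halve the energy error. For BPX the same lower bound holds, and it is sharp on this example up to a factor $|\log h|^{1/2}$. The lower bounds survive any symmetric positive definite modification of the preconditioner that differs from it by bounded rank. They cannot be deduced from condition numbers or effective condition numbers. We obtain them by showing that the lower part of the spectrum has only very short gaps.
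\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the number of steps that the preconditioned conjugate gradient (PCG) method takes on the linear finite element discretization of
\begin{equation}\label{eq:model}
\left\{\begin{array}{rl}
-\nabla\cdot(\omega\nabla u)+\rho\,u=f&\mbox{ in }\Omega,\\
u=0&\mbox{ on }\partial\Omega,
\end{array}\right.
\end{equation}
where $\omega>0$ and $\rho\ge0$ are constant on a fixed set of subdomains resolved by the coarsest mesh. The preconditioner $B$ is BPX or the multigrid V-cycle. We write $\cJ(\tau)=\max\tau/\min\tau$ for the contrast of a coefficient, with $\cJ(\tau)=\infty$ if $\min\tau=0$.

When $\rho=0$, jumps in $\omega$ can spoil the weighted $L^2$ projection and the condition number of BPX, as the examples of Xu \cite{Xu91} and Oswald \cite{Os99} show. These examples do little harm to PCG. Xu and Zhu \cite{XZ08} proved that all but a fixed number of eigenvalues are well behaved, and PCG removes the exceptional ones quickly; see also \cite{GH99}.

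Kolev, Xu and Zhu \cite{KXZ} extended this theory to \eqref{eq:model}. If $\omega$ and $\rho$ order the subdomains in the same way (their case (C1)), the effective condition number is bounded by a power of $|\log h|$. Otherwise (their case (C2)), their estimates contain the factor $\min\{\cJ(\omega),\cJ(\rho)\}$, whose square root enters the iteration bound. In one of their two-dimensional tests for (C2), the count for V-cycle preconditioning rises from 23 to 66 over five refinements. Other multilevel results for reaction-diffusion problems are in \cite{OR00,KW13}. Recent related work refines the estimates for weighted projections \cite{HL26} and characterizes parameter robustness of additive methods on a fixed space \cite{Bh26}.

We ask whether PCG really is slow in case (C2), or whether a better analysis could again explain the small eigenvalues away. Estimates of eigenvalues up to constant factors cannot prove that it is slow, even if they are sharp for every eigenvalue. Indeed, let $\kappa$ be the condition number of the preconditioned operator $BA$, and round each eigenvalue of $BA$ down to a power of two. Every effective condition number changes by at most a factor of two, yet PCG now terminates within $2+\log_2\kappa$ steps. Arguments based on the speed at which information crosses the mesh (cf.\ \cite{Ru26}) do not apply either, because a multilevel preconditioner is global. We know of no earlier lower bound, polynomial in $h^{-1}$, for the iteration count of these methods on a fixed resolved geometry.

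In this paper we prove such a bound for the box
$$
(0,1)\times(0,\alpha)\times(-1,1),
$$
with one material on each side of $x_3=0$. The initial mesh has twelve tetrahedra and is refined uniformly. The aspect ratio $\alpha$ is fixed and sufficiently large, and Gauss-Seidel visits the vertices in a four-color ordering. For the V-cycle we determine the worst-case number of iterations that halves the energy error, up to constants, for every choice of the four coefficient values. It is bounded in case (C1). Its maximum over all coefficients with given contrasts has the order
\begin{equation}\label{eq:Jh}
\cJ_h^{1/4},\qquad\text{where}\quad \cJ_h:=\min\{\cJ(\omega),\cJ(\rho),h^{-1}\}.
\end{equation}
For BPX the same lower bound holds, with an upper bound larger by $|\log h|^{1/2}$. Hence the exponent $1/2$ of the contrast in the iteration bounds that follow from \cite{KXZ} cannot be lowered below $1/4$, whatever powers of $|\log h|$ are allowed. An additional coarse space of fixed dimension does not change this, even if it depends on the coefficients.

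The main step is to rule out clustering of the eigenvalues. Fourier analysis does not do this directly, since the coarse levels destroy translation invariance. However, a function that is odd about every plane $x_2=\mathrm{const}$ of a given level is invisible to that level and to all coarser ones. On such functions the full multilevel operator is exactly periodic in $x_1$, with a short period. Each level therefore contributes a band of closely spaced eigenvalues, and for large $\alpha$ consecutive bands overlap. The underlying tools are classical: even and odd splittings were used for multigrid in \cite{DS89}, and the band decomposition is that of Floquet-Bloch theory \cite{Ku16}.

Section~\ref{sec:pre} describes the example and reduces the problem to a statement about gaps in the spectrum. Section~\ref{sec:inv} constructs the invariant subspaces, and Section~\ref{sec:ml} estimates the norms induced by the preconditioners. The main results are proved in Section~\ref{sec:main}.

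The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on the number $s$ of smoothing substeps introduced below. It is essential that they do not depend on $\alpha$. A subscript, as in $\lesssim_\alpha$, allows dependence on $\alpha$ as well. No constant depends on $h$, $\omega$ or $\rho$.

\section{Notation and Preliminaries}\label{sec:pre}
Let $\alpha\ge1$. After rescaling $x_2$, we may work on $\Omega=(0,1)^2\times(-1,1)$ with
$$
a(u,v)=\int_\Omega\omega\,(\partial_1u\,\partial_1v+\alpha^{-2}\partial_2u\,\partial_2v+\partial_3u\,\partial_3v)+\rho\,uv\;dx,
\qquad \|u\|_A^2=a(u,u).
$$
The coefficients equal $\omega_1,\rho_1$ on $\Omega_1=\{x_3<0\}$ and $\omega_2,\rho_2$ on $\Omega_2=\{x_3>0\}$. The interface is $\Gamma=\{x_3=0\}$. Multiplying $a$ by a constant does not affect the methods, so we normalize
$$
\omega_1+\omega_2=1 .
$$
We write $\|\cdot\|_D$ for the $L^2$ norm on a set $D$, and $\|u\|_{0,\tau}^2=\sum_i\tau_i\|u\|_{\Omega_i}^2$. The form obtained by putting $\alpha=1$ is denoted by $\hat a$, so that $a\le\hat a\le\alpha^2a$.

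Let $h_k=2^{-k}$ for $0\le k\le L$, where $L\ge1$, and let $h=h_L$. The mesh $\cT_k$ is cut out by the planes
$$
x_i\in h_k\bZ,\qquad x_i\pm x_j\in2h_k\bZ\quad(i\ne j).
$$
This is the Union Jack triangulation. Each cube of side $h_k$ is divided into six tetrahedra, and each tetrahedron has one edge parallel to each axis. The meshes are nested, every element being divided into eight. Let $V_k\subset H^1_0(\Omega)$ be the linear finite element space on $\cT_k$, and let $A$ be the operator of $a$ on $V_h=V_L$. Note that $V_0=\{0\}$.

The \emph{color} $c\in\{0,1,2,3\}$ of a vertex $x$ of $\cT_k$ is the number of odd coordinates of $x/h_k$. Every element has one vertex of each color. Let $V_{k,c}$ be the span of the nodal basis functions of color $c$ in $V_k$, and let $P_{k,c}$ be the $a$-orthogonal projection onto it. These basis functions do not overlap, so $I-P_{k,c}$ describes point relaxation at all vertices of color $c$. Fix a sequence $c_1,\dots,c_s$ in which every color occurs, and put
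$$
E_k=(I-P_{k,c_s})\cdots(I-P_{k,c_1}),\qquad E=E_L\cdots E_1 .
$$
This covers any fixed number of forward or symmetric Gauss-Seidel sweeps. With $*$ denoting the $a$-adjoint, the two preconditioners are given by
\begin{align*}
\text{V-cycle:}\quad& BA=I-EE^*,\\
\text{BPX:}\quad& BA=\sum_{k=1}^LT_k,\qquad T_k=I-E_k^*E_k .
\end{align*}
For BPX we also allow the Jacobi smoother, $T_k=\sum_cP_{k,c}$.

The coefficients enter our estimates through the quantities
\begin{gather*}
\eta_k=h_k^{-1}+(\rho_1+\rho_2)h_k,\qquad \eta=\min_{1\le k\le L}\eta_k,\\
\beta_i=\min_{1\le k\le L}(\omega_ih_k^{-1}+\rho_ih_k),\qquad\beta=\beta_1+\beta_2,\qquad\chi=\eta/\beta .
\end{gather*}
Up to constants, $\beta$ is the energy needed to extend a smooth function from $\Gamma$ when each material chooses its own decay length, and $\eta$ is the energy when both must use the same length. Clearly $\beta\ge2$ and $\chi\ge1$.

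\begin{lemma}\label{lm:chi}
Let $\cJ_h$ be as in \eqref{eq:Jh}. Then $\chi\lesssim\cJ_h^{1/2}$. Moreover:
\begin{enumerate}
\item If $(\omega_1-\omega_2)(\rho_1-\rho_2)\ge0$, then $\chi\le2$.
\item If $\omega_1\le\omega_2$ and $\rho_2\le\rho_1=\omega_2/h$, then $\chi\simeq\cJ_h^{1/2}$ and $\eta\simeq h^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Omega_i$ carries the larger value of both coefficients, then $\eta\le2\beta_i$. This gives (1). It remains to consider $\omega_1\le\omega_2$ and $\rho_2\le\rho_1$. Taking $h_k$ closest to $(\omega_i/\rho_i)^{1/2}$ shows that
\begin{equation}\label{eq:beta}
\beta_i\simeq\omega_i+\sqrt{\omega_i\rho_i}+\rho_ih ,
\end{equation}
and similarly for $\eta$. Since $\omega_2\simeq1$,
$$
\eta\simeq1+\rho_1h+\sqrt{\rho_1},\qquad
\beta\simeq1+\rho_1h+\sqrt{\rho_1}\,\big(\cJ(\omega)^{-1/2}+\cJ(\rho)^{-1/2}\big).
$$
The remaining claims follow from $1+\rho_1h\ge\sqrt{\rho_1h}$, whose two sides are comparable in case (2).
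\end{proof}

For a symmetric positive definite (SPD) preconditioner $B'$, let $u_n$ be the $n$-th PCG iterate in exact arithmetic, with $u_0=0$ and discrete solution $u$. Define
$$
e_n(B')=\max_{0\ne u\in V_h}\frac{\|u-u_n\|_A}{\|u\|_A},\qquad
n_\varepsilon(B')=\min\{n:e_n(B')\le\varepsilon\}.
$$
Every $u\in V_h$ is the discrete solution for some $f\in L^2(\Omega)$, so this is the worst case over right-hand sides. By a theorem of Greenbaum \cite{Gr79},
\begin{equation}\label{eq:greenbaum}
e_n(B')=\min_{\deg p\le n,\ p(0)=1}\ \max_{\lambda\in\sigma(B'A)}|p(\lambda)| .
\end{equation}
We combine it with a standard use of Markov's inequality (cf.\ \cite{EZ64}).

\begin{lemma}\label{lm:cg}
Let $0<t_0\le t_1/2$ and $\delta>0$. If every closed subinterval of $[t_0,t_1]$ of length $\delta$ contains an eigenvalue of $B'A$, then
$$
e_n(B')\ge\Big(1-\frac{4n^2\delta}{t_1}\Big)\exp\big(-3n\sqrt{t_0/t_1}\big),\qquad n\ge1 .
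$$
\end{lemma}
\begin{proof}
We may assume that the first factor is positive, so that $\delta<t_1-t_0$. Let $p$ be admissible in \eqref{eq:greenbaum}, and let $\mu$ be the maximum of $|p|$ on $[t_0,t_1]$. Markov's inequality gives $|p'|\le4n^2\mu/t_1$ on this interval. Hence $|p|\ge(1-4n^2\delta/t_1)\mu$ at some eigenvalue. With $q=\sqrt{t_0/t_1}\le2^{-1/2}$, the extremal property of the Chebyshev polynomials gives $\mu\ge\big((1-q)/(1+q)\big)^n\ge e^{-3nq}$.
\end{proof}

\section{Invariant subspaces}\label{sec:inv}
It is convenient to pass to the periodic domain $(\mathbb R/2\bZ)^2\times(-1,1)$, with zero boundary values at $x_3=\pm1$, and to allow complex-valued functions. From now on $\Omega_i$, $\Gamma$, $a$, $V_k$, $P_{k,c}$, $E$ and $T_k$ refer to this domain, while $BA$ still denotes the operator on the box. We put
$$
T=\sum_{k=1}^LT_k\quad\text{for BPX},\qquad T=I-E^*E\quad\text{for the V-cycle}.
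$$
This operator is $a$-self-adjoint and positive definite.

For $i=1,2$, reflection in a plane $x_i\in h_k\bZ$ preserves the form $a$, the meshes $\cT_k,\dots,\cT_L$ and their colors. It therefore commutes with $P_{k,c}$, and so does translation by $2h_k$ in the direction $x_i$. Odd extension identifies the finite element space on the box with the functions in $V_h$ that are odd in $x_1$ and in $x_2$. On these functions the periodic projections $P_{k,c}$ agree with those of the box. Since $EE^*$ and $E^*E$ have the same eigenvalues on this subspace, the eigenvalues of $BA$ are exactly those of $T$ on it.

We identify a function in $V_h$ with its vector of nodal values, and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. Let $\bA$ be the stiffness matrix and $\bG=T\bA^{-1}$. Then $\bG$ is Hermitian and positive definite, and we set
$$
b(u):=a(T^{-1}u,u)=\langle\bG^{-1}u,u\rangle .
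$$
Fix a level $1\le\nu\le L-1$, and let $H=h_\nu$, $M=2/H$ and $\zeta=e^{2\pi\mathrm i/M}$. Define
\begin{align*}
X&=\{u\in V_h:\ u\text{ is odd about every plane }x_2\in H\bZ\},\\
X_j&=\{u\in X:\ u(x_1+H,x_2,x_3)=\zeta^ju(x)\},\qquad j\in\bZ/M\bZ .
\end{align*}
Each $X_j$ is nontrivial, because $\cT_L$ has vertices on the plane $x_2=H/2$.

\begin{lemma}\label{lm:inv}
These spaces have the following properties.
\begin{enumerate}
\item $P_{k,c}=0$ on $X$ for all $k\le\nu$.
\item $X$ and each $X_j$ are invariant under $T$, $\bA$ and $\bG$.
\item If the supports of the vectors $r,r'\in X$ are more than $6sH$ apart in the direction $x_1$, then $\langle\bG r,r'\rangle=0$.
\item If $0<j<M/2$, every eigenvalue of $T$ on $X_j$ is an eigenvalue of $BA$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every vertex of $\cT_\nu$ lies on a plane $x_2\in H\bZ$, and its basis function is even about that plane. Hence $X$ is $a$-orthogonal to $V_\nu$. This gives (1), since the spaces are nested.

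For $k>\nu$, the length $H$ is a multiple of $2h_k$. So $P_{k,c}$ commutes with the reflections and the translation that define $X_j$. These symmetries permute the fine vertices and commute with $\bA$. Together with (1), this proves (2).

For (3), expand $T$ as a linear combination of nonempty products of projections. Each product contains at most $2s$ factors from any one level. On $X$ we may discard all products that involve a level $k\le\nu$. In matrix form,
$$
P_{k,c}=\sum_{\phi}\frac{\phi\,\phi^t}{a(\phi,\phi)}\;\bA ,
$$
where $\phi$ runs over the nodal basis of $V_{k,c}$. The last factor $\bA$ in each product cancels against $\bA^{-1}$. A factor from level $k$ couples vertices at distance at most $3h_k$ in $x_1$. The total range is thus at most $6s\sum_{k>\nu}h_k\le6sH$.

Finally, let $u\in X_j$ be an eigenfunction. Its reflection $\tilde u$ in $x_1=0$ is an eigenfunction in $X_{-j}$ with the same eigenvalue. If $0<j<M/2$, then $X_j\cap X_{-j}=\{0\}$. Therefore $u-\tilde u$ is nonzero, and it is odd in both $x_1$ and $x_2$.
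\end{proof}

\section{Multilevel Preconditioners}\label{sec:ml}
In this section we estimate $b$, keeping track of the dependence on $\alpha$. We use the norms
$$
\|v\|_k^2=h_k^{-2}\|v\|_{0,\omega}^2+\|v\|_{0,\rho}^2,\qquad
\|u\|_*^2=\hat a(u,u)+\eta\|u\|_\Gamma^2 .
$$
A nodal basis function $\phi$ of $V_k$ satisfies $\|\phi\|_{\Omega_i}\lesssim h_k\|\partial_1\phi\|_{\Omega_i}$. Hence $\|\phi\|_A\simeq\|\phi\|_k$, uniformly in $\alpha$. By scaling on each element, any $v=\sum_cv_c\in V_k$ with $v_c\in V_{k,c}$ satisfies
\begin{equation}\label{eq:level}
\hat a(v,v)+\eta_k\|v\|_\Gamma^2\lesssim\|v\|_k^2\simeq\sum_c\|v_c\|_A^2 .
\end{equation}

\subsection{Stable Decomposition}
For $k\ge1$, let $W_k$ consist of the functions in $V_k$ that vanish on $\Gamma$, and let $Q_k$ be the $L^2$ projection onto $W_k$. Put $Q_0=0$. These projections act on $\Omega_1$ and $\Omega_2$ separately, so they are also orthogonal in the weighted inner products. Let $Q_k^\Gamma$ be the $L^2(\Gamma)$ projection onto the traces of $V_k$. For $w\in W_L$, $u\in V_h$ and $i=1,2$, we have the classical estimates (cf.\ \cite{Os94})
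\begin{equation}\label{eq:classical}
\begin{aligned}
\sum_{k\ge1}h_k^{-2}\|(Q_k-Q_{k-1})w\|_{\Omega_i}^2&\lesssim\|\nabla w\|_{\Omega_i}^2,\\
\sum_{k\ge2}h_k^{-1}\|(Q^\Gamma_k-Q^\Gamma_{k-1})u\|_\Gamma^2&\lesssim|u|_{H^{1/2}(\Gamma)}^2\lesssim\|\nabla u\|_{\Omega_i}^2 .
\end{aligned}
\end{equation}
In our periodic setting they follow from Fourier series, with sines in $x_3$. Interpolating the part with frequencies $|\xi|\le h_k^{-1}$ bounds the squared projection error on level $k$ by a multiple of $\sum_\xi\min\{1,h_k^4|\xi|^4\}|\hat w(\xi)|^2$, and one then sums over $k$.

Let $Y_k=(Q_k-Q_{k-1})W_L$, and let $Z_k$ be the span of the basis functions of $V_k$ at vertices on $\Gamma$. If $g$ is the trace of a function in $V_k$, we write $\cE_kg$ for the function in $Z_k$ with this trace. It satisfies $\|\cE_kg\|_{\Omega_i}^2\simeq h_k\|g\|_\Gamma^2$, and so $\|\cE_kg\|_k^2\simeq\eta_k\|g\|_\Gamma^2$. On $Y_k$ and $Z_k$, the usual strengthened Cauchy-Schwarz inequality extends to the reaction term.

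\begin{lemma}\label{lm:scs}
If $1\le k\le l\le L$, $v\in V_k$ and $y\in Y_l\cup Z_l$, then
$$
|a(y,v)|+|\hat a(y,v)|\lesssim2^{-(l-k)/2}\|y\|_l\|v\|_k .
$$
\end{lemma}
\begin{proof}
The case $l=k$ follows from \eqref{eq:level}, so let $l>k$. On $\tau\in\cT_k$ each derivative $\partial_iv$ is constant. The divergence theorem and inverse inequalities give
$$
\Big|\int_\tau\partial_iy\,\partial_i\bar v\,dx\Big|
\lesssim h_k^{-5/2}\|v\|_\tau\int_{\partial\tau}|y|
\lesssim h_k^{-3/2}h_l^{-1/2}\|v\|_\tau\|y\|_\tau .
$$
Multiplying by $\omega$ and summing bounds each of the three diffusion terms.

If $y\in Z_l$, then $y$ is supported in the strip $|x_3|\le h_l$. The squared norm of $v$ on the part of this strip in $\Omega_i$ is $\lesssim2^{k-l}\|v\|_{\Omega_i}^2$. If $y\in Y_l$, then $y$ is orthogonal to $W_{l-1}$. We may therefore replace $v$ in the reaction term by $\cE_{l-1}(v|_\Gamma)$, whose squared norm on $\Omega_i$ is $\lesssim h_l\|v\|_\Gamma^2\lesssim2^{k-l}\|v\|_{\Omega_i}^2$. In both cases the reaction term is $\lesssim2^{-(l-k)/2}\|y\|_{0,\rho}\|v\|_{0,\rho}$.
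\end{proof}

\begin{lemma}\label{lm:dec}
Every $u\in V_h$ can be written as $u=\sum_{k=1}^L(y_k+z_k)$ with $y_k\in Y_k$, $z_k\in Z_k$ and
$$
\sum_{k=1}^L\big(\|y_k\|_k^2+\|z_k\|_k^2\big)\lesssim\|u\|_*^2 .
$$
\end{lemma}
\begin{proof}
Choose $l$ with $\eta_l=\eta$. Set $g_k=0$ for $k<l$, $g_l=Q_l^\Gamma u$, and $g_k=(Q_k^\Gamma-Q_{k-1}^\Gamma)u$ for $k>l$. Let $z_k=\cE_kg_k$. For $k>l$ we have $\eta_k\le\eta+h_k^{-1}$. By orthogonality and \eqref{eq:classical}, applied on the layer where $\omega_i\ge1/2$,
$$
\sum_k\|z_k\|_k^2\lesssim\eta\|u\|_\Gamma^2+\sum_{k>l}h_k^{-1}\|g_k\|_\Gamma^2\lesssim\|u\|_*^2 .
$$
Lemma~\ref{lm:scs} shows that $z=\sum_kz_k$ satisfies $\hat a(z,z)\lesssim\|u\|_*^2$. The function $w=u-z$ lies in $W_L$. For $y_k=(Q_k-Q_{k-1})w$, orthogonality and \eqref{eq:classical} give $\sum_k\|y_k\|_k^2\lesssim\hat a(w,w)\lesssim\|u\|_*^2$.
\end{proof}

\subsection{BPX and Multigrid V-cycle}
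We recall two identities from the theory of subspace corrections \cite{XZ02,Ch11}. For BPX,
\begin{equation}\label{eq:add}
b(u)=\min_{\sum u_k=u,\ u_k\in V_k}\ \sum_{k}a(T_k^{-1}u_k,u_k),
\end{equation}
where $T_k$ is inverted on $V_k$. The minimum is attained at $u_k=T_kT^{-1}u$. Next, let $P_1,\dots,P_J$ be $a$-orthogonal projections onto subspaces $U_1,\dots,U_J$, which need not be distinct, and let $F=(I-P_J)\cdots(I-P_1)$. On the sum of these subspaces,
\begin{equation}\label{eq:xz}
a\big((I-F^*F)^{-1}u,u\big)=\min_{\sum v_i=u,\ v_i\in U_i}\ \sum_i\Big\|P_i\sum_{j\ge i}v_j\Big\|_A^2 .
\end{equation}
For any such decomposition, $2\,\mathrm{Re}\sum_ia(v_i,\sum_{j\ge i}v_j)=\|u\|_A^2+\sum_i\|v_i\|_A^2$. The Cauchy-Schwarz inequality then gives the known comparison (cf.\ \cite{Zi08})
\begin{equation}\label{eq:quarter}
\sum_i\|v_i\|_A^2\le4\sum_i\Big\|P_i\sum_{j\ge i}v_j\Big\|_A^2 .
\end{equation}
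Applying \eqref{eq:xz} and \eqref{eq:quarter} on a single level, and using \eqref{eq:level}, we obtain
\begin{equation}\label{eq:smoother}
a(T_k^{-1}v,v)\simeq\|v\|_k^2,\qquad v\in V_k .
\end{equation}
For the Jacobi smoother this is \eqref{eq:level} itself.

\begin{lemma}\label{lm:b}
For both preconditioners and all $u\in V_h$,
$$
\eta\|u\|_\Gamma^2\lesssim b(u)\lesssim\|u\|_*^2 .
$$
\end{lemma}
\begin{proof}
There is a decomposition $u=\sum_ku_k$ with $u_k\in V_k$ and $\sum_k\|u_k\|_k^2\lesssim b(u)$. For BPX this follows from \eqref{eq:add} and \eqref{eq:smoother}. For the V-cycle, take the minimizer in \eqref{eq:xz} with $F=E$, apply \eqref{eq:quarter}, and group the terms by level. By \eqref{eq:level},
$$
\|u\|_\Gamma^2\le\Big(\sum_k\eta_k^{-1}\Big)\sum_k\eta_k\|u_k\|_\Gamma^2\lesssim\Big(\sum_k\eta_k^{-1}\Big)b(u).
$$
Up to a factor of two, $\eta_k^{-1}$ is the minimum of two geometric sequences with ratios $1/2$ and $2$. Hence $\sum_k\eta_k^{-1}\lesssim\eta^{-1}$, which proves the lower bound.

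For BPX the upper bound follows from \eqref{eq:add}, \eqref{eq:smoother} and Lemma~\ref{lm:dec}. For the V-cycle, consider first $y=\sum_ky_k$ from Lemma~\ref{lm:dec}. Split each $y_k$ into its four color components, and assign each component to one occurrence of its color on level $k$. In \eqref{eq:xz}, the sum $\sum_{j\ge i}v_j$ for an index $i$ on level $k$ consists of some components of $y_k$ and of all $y_l$ with $l>k$. Since $\|\cdot\|_A\simeq\|\cdot\|_k$ on $V_{k,c}$, Lemma~\ref{lm:scs} and \eqref{eq:level} give
$$
\Big\|P_i\sum_{j\ge i}v_j\Big\|_A\lesssim\sum_{l\ge k}2^{-(l-k)/2}\|y_l\|_l .
$$
Squaring and summing yields $b(y)\lesssim\sum_k\|y_k\|_k^2$. The same argument applies to $\sum_kz_k$, and the triangle inequality for $b^{1/2}$ finishes the proof.
\end{proof}

\subsection{Multipliers}
Let $I_k$ be nodal interpolation on $\cT_k$. For a periodic Lipschitz function $\psi=\psi(x_1)$, put $D_\psi u=I_L(\psi u)$. The matrix $D_\psi$ is diagonal and maps the space $X$ of Section~\ref{sec:inv} into itself.

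\begin{lemma}\label{lm:mult}
There is a constant $C$, depending only on $\alpha$, such that
\begin{equation}\label{eq:multA}
\|D_\psi u\|_A\le\big(\|\psi\|_\infty+CH\|\psi'\|_\infty\big)\|u\|_A,\qquad u\in X.
\end{equation}
If $\psi$ is real, $|\psi|\le1$ and $|\psi'|\le2/H$, then also
\begin{equation}\label{eq:multG}
\langle\bG D_\psi r,D_\psi r\rangle\lesssim_\alpha\langle\bG r,r\rangle,\qquad r\in X .
\end{equation}
\end{lemma}
\begin{proof}
For an element $\tau$, let $\psi_\tau$ be the value of $\psi$ at one of its vertices. On $\tau\in\cT_L$, the linear function $d=D_\psi u-\psi_\tau u$ satisfies
$$
\|d\|_\tau+h\|\nabla d\|_\tau\lesssim h\|\psi'\|_\infty\|u\|_\tau .
$$
Summing over the elements gives
$$
\|D_\psi u\|_A-\|\psi\|_\infty\|u\|_A\lesssim\|\psi'\|_\infty\big(\|u\|_{0,\omega}+h\|u\|_{0,\rho}\big).
$$
A function in $X$ vanishes on the planes $x_2\in H\bZ$, so $\|u\|_{0,\omega}\le H\|\partial_2u\|_{0,\omega}\le\alpha H\|u\|_A$. This proves \eqref{eq:multA}.

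For real $\psi$, the operators $\bG^{1/2}D_\psi\bG^{-1/2}$ and $\bG^{-1/2}D_\psi\bG^{1/2}$ on $X$ are Euclidean adjoints of each other. Thus \eqref{eq:multG} is equivalent to
\begin{equation}\label{eq:multb}
b(D_\psi u)\lesssim_\alpha b(u),\qquad u\in X.
\end{equation}
For the V-cycle, $T\le I$ gives $b(u)\ge\|u\|_A^2$, and so $b(u)\simeq_\alpha\|u\|_A^2+\eta\|u\|_\Gamma^2$ by Lemma~\ref{lm:b}. Then \eqref{eq:multb} follows from \eqref{eq:multA} and $\|D_\psi u\|_\Gamma\lesssim\|u\|_\Gamma$.

For BPX, let $u_k=T_kT^{-1}u$. Then $\sum_k\|u_k\|_k^2\simeq b(u)$, and $u_k=0$ for $k\le\nu$ by Lemma~\ref{lm:inv}. Write
$$
D_\psi u=\sum_{k>\nu}I_k(\psi u_k)+\sum_{k>\nu}d_k,\qquad d_k=(I_L-I_k)(\psi u_k).
$$
Since $\|I_k(\psi u_k)\|_k\lesssim\|u_k\|_k$, the value of $b$ on the first sum is $\lesssim b(u)$ by \eqref{eq:add}. On $\tau\in\cT_k$ we may replace $\psi$ by $\psi-\psi_\tau$ in the definition of $d_k$. Consequently,
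$$
\|d_k\|_\tau+h_k\|\nabla d_k\|_\tau\lesssim\frac{h_k}H\|u_k\|_\tau,\qquad
\|d_k\|_\Gamma\lesssim\frac{h_k}H\|u_k\|_\Gamma .
$$
By Lemma~\ref{lm:b}, \eqref{eq:level} and $\eta\le\eta_k$, we get $b(d_k)^{1/2}\lesssim\|d_k\|_*\lesssim2^{\nu-k}\|u_k\|_k$. Summing over $k>\nu$ proves \eqref{eq:multb}.
\end{proof}

\section{Spectrum and Iteration Counts}\label{sec:main}
\subsection{Bands of Eigenvalues}
For the level $1\le\nu\le L-1$ fixed in Section~\ref{sec:inv}, let
$$
\lambda_j=\min_{0\ne u\in X_j}\frac{a(u,u)}{b(u)}
$$
be the smallest eigenvalue of $T$ on $X_j$. We first estimate the two ends of the sequence $\lambda_0,\dots,\lambda_{M/2}$. Then we show that it can only rise in small steps.

\begin{lemma}\label{lm:ends}
There is a constant $K\ge1$, depending only on $s$, such that $\alpha\beta\le H^{-1}\le\alpha^{-2}\eta$ implies
$$
\lambda_0\le\frac K{\alpha\eta H},\qquad\lambda_{M/2}\ge\frac1{K\eta H}.
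$$
\end{lemma}
\begin{proof}
Let $g(x_2)$ be the triangular wave of amplitude one that is odd about the points of $H\bZ$ and has slopes $\pm2/H$. For $i=1,2$, let $\ell_i$ be the smaller of two lengths: a mesh size attaining the minimum in $\beta_i$, and the largest power of two not exceeding $\alpha H$. Let $u\in X_0$ have the nodal values
$$
g(x_2)\max\{0,1-|x_3|/\ell_i\}\qquad\text{on }\overline\Omega_i .
$$
On each element, every partial derivative of $u$ is a difference quotient along an edge parallel to the corresponding axis. Hence on $\Omega_i$ we have $\partial_1u=0$, $|\partial_2u|\le2/H$, $|\partial_3u|\le1/\ell_i$ and $|u|\le1$, and $u$ vanishes for $|x_3|\ge\ell_i$. It follows that
$$
a(u,u)\lesssim\sum_{i=1}^2\Big(\frac{\omega_i}{\ell_i}+\frac{\omega_i\ell_i}{\alpha^2H^2}+\rho_i\ell_i\Big)
\lesssim\beta+\frac1{\alpha H}\le\frac2{\alpha H}.
$$
The trace of $u$ is $g$, so $b(u)\gtrsim\eta$ by Lemma~\ref{lm:b}. This proves the first estimate.

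A function $u\in X_{M/2}$ changes sign under translation by $H$ in $x_1$. Therefore $\|u\|_{\Omega_i}\le H\|\partial_1u\|_{\Omega_i}$. Insert this in the trace inequality
\begin{equation}\label{eq:trace}
\|u\|_\Gamma^2\le2\|u\|_{\Omega_i}\|\partial_3u\|_{\Omega_i},
\end{equation}
multiply by $\omega_i$, and add over $i$. The result is $\|u\|_\Gamma^2\le Ha(u,u)$. By Lemma~\ref{lm:b},
$$
b(u)\lesssim(\alpha^2+\eta H)\,a(u,u)\le2\eta H\,a(u,u),
$$
which is the second estimate.
\end{proof}

\begin{lemma}\label{lm:step}
There is a constant $C_1$, depending only on $s$ and $\alpha$, such that $\lambda_{j+1}\le(1+C_1H)\lambda_j$ for all $j$.
\end{lemma}
\begin{proof}
Below, $C$ depends only on $s$ and $\alpha$. Let $u\in X_j$ satisfy $Tu=\lambda_ju$ and $\|u\|_A=1$. Then $r=\bA u$ lies in $X_j$, and
$$
\langle r,u\rangle=1,\qquad\langle\bG r,r\rangle=\lambda_j .
$$
Let $\theta_p(x_1)$, $p\in\bZ/M\bZ$, be the one-dimensional hat functions on the grid $H\bZ$. Put $r_p=D_{\theta_p}r\in X$ and $\gamma_{pq}=\langle\bG r_p,r_q\rangle$. Then $\sum_{p,q}\gamma_{pq}=\lambda_j$ and $2|\gamma_{pq}|\le\gamma_{pp}+\gamma_{qq}$. By Lemma~\ref{lm:inv}(3), $\gamma_{pq}=0$ when the cyclic distance between $p$ and $q$ exceeds $6s+2$. Applying \eqref{eq:multG} to $\sum_p\pm\theta_p$ and averaging over all choices of signs gives $\sum_p\gamma_{pp}\le C\lambda_j$.

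Now take $\psi=\sum_p\zeta^p\theta_p$. Since $\psi(x_1+H)=\zeta\psi(x_1)$, the vector $r'=D_\psi r$ lies in $X_{j+1}$. From $|\zeta-1|\le\pi H$ we obtain
\begin{equation}\label{eq:num}
\langle\bG r',r'\rangle=\lambda_j+\sum_{p,q}(\zeta^{p-q}-1)\gamma_{pq}\le(1+CH)\lambda_j .
\end{equation}
We have $|\psi|\ge\cos(\pi/M)$ with $M\ge4$, and $|\psi'|\le\pi$. Hence $\varphi=1/\bar\psi$ satisfies $|\varphi|\le1+CH$ and $|\varphi'|\le2\pi$. By \eqref{eq:multA}, the function $u'=D_\varphi u$ has $\|u'\|_A\le1+CH$. Moreover, $\langle r',u'\rangle=\langle r,u\rangle=1$.

Let $v=\bA^{-1}r'\in X_{j+1}$. Then $a(v,u')=1$, so $\|v\|_A\ge(1+CH)^{-1}$. With \eqref{eq:num}, this gives
$$
\lambda_{j+1}\le\frac{a(Tv,v)}{a(v,v)}=\frac{\langle\bG r',r'\rangle}{\|v\|_A^2}\le(1+CH)^3\lambda_j ,
$$
and the lemma follows.
\end{proof}

We now let the level $\nu$ vary.

\begin{theorem}\label{th:spec}
Let $B$ be the BPX or V-cycle preconditioner of Section~\ref{sec:pre}, and let $\alpha\ge\alpha_0:=4K^2$. There is a constant $C_0$, depending only on $s$ and $\alpha$, such that for all $h$ and all coefficients with $\omega_1+\omega_2=1$,
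$$
\sigma(BA)\cap\Big(t,\;t+\frac{C_0}\eta\Big]\ne\emptyset
\qquad\text{whenever}\qquad\frac{C_0}\chi\le t\le\frac1{C_0}.
$$
\end{theorem}
\begin{proof}
Take $C_0=\max\{4K\alpha^2,C_1\}$. Given $t$, choose $H=2^{-\nu}$ with
$$
2K\eta t<H^{-1}\le4K\eta t .
$$
The bounds on $t$ give $C_0\beta\le H^{-1}\le\alpha^{-2}\eta$. In particular $\nu\ge1$, $\alpha\beta\le H^{-1}$ and $C_1H\le1$. They also give $\chi\ge C_0^2\ge2$, so
$$
\eta\le\eta_L\le h^{-1}+\beta\le h^{-1}+\eta/2 .
$$
Thus $H^{-1}\le2\alpha^{-2}h^{-1}$, and $\nu\le L-1$ because $\alpha\ge4$.

Lemma~\ref{lm:ends} now shows that $\lambda_0\le t$ and $\lambda_{M/2}>2t$. Let $j\ge1$ be the first index with $\lambda_j>t$. By Lemma~\ref{lm:step},
$$
\lambda_j\le t+C_1Ht\le\min\{2t,\;t+C_0/\eta\}.
$$
Hence $j<M/2$, and $\lambda_j$ is an eigenvalue of $BA$ by Lemma~\ref{lm:inv}(4).
\end{proof}

\subsection{PCG Iteration Counts}
We can now state the main result.

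\begin{theorem}\label{th:main}
Let $B$ be the BPX or V-cycle preconditioner for the two-layer box of Section~\ref{sec:pre}, with $\alpha\ge\alpha_0$ and $\omega_1+\omega_2=1$. Let $0<\varepsilon\le1/2$.
\begin{enumerate}
\item If $B'$ is SPD and $\operatorname{rank}(B'-B)\le m$, then
$$
n_\varepsilon(B')\gtrsim_\alpha\sqrt{\frac\chi{m+1}} .
$$
If in addition $\chi\ge2C_0^2$, then
\begin{equation}\label{eq:lower}
n_\varepsilon(B')\gtrsim_\alpha\min\Big\{\sqrt\chi\,|\log\varepsilon|,\ \sqrt{\frac\eta{m+1}}\Big\}.
\end{equation}
\item For the V-cycle, $n_\varepsilon(B)\lesssim_\alpha\sqrt\chi\,|\log\varepsilon|$. For BPX, $n_\varepsilon(B)\lesssim_\alpha\sqrt{\chi|\log h|}\,|\log\varepsilon|$.
\end{enumerate}
In particular, the V-cycle satisfies $n_{1/2}(B)\simeq_\alpha\sqrt\chi\simeq_\alpha\sqrt{\kappa(BA)}$ for all coefficients and all $h$.
\end{theorem}
\begin{proof}
Suppose that $\chi\ge2C_0^2$. Set $t_0=C_0/\chi$, $t_1=1/C_0$ and $\delta=(2m+1)C_0/\eta$. By Theorem~\ref{th:spec}, a closed subinterval of $[t_0,t_1]$ of length $\delta$ contains at least $2m+1$ eigenvalues of $BA$. The operators $BA$ and $B'A$ are $a$-self-adjoint and differ by rank at most $m$. By the min-max principle, their numbers of eigenvalues in any half-line differ by at most $m$. So the subinterval contains an eigenvalue of $B'A$, and Lemma~\ref{lm:cg} gives
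$$
e_n(B')\ge\Big(1-\frac{4C_0^2(2m+1)n^2}\eta\Big)\exp\Big(-\frac{3C_0n}{\sqrt\chi}\Big).
$$
Take $n=n_\varepsilon(B')$. If the first factor is less than $3/4$, then $n\gtrsim_\alpha\sqrt{\eta/(m+1)}$. Otherwise
$$
\frac{3C_0n}{\sqrt\chi}\ge\log\frac3{4\varepsilon}\ge\frac12|\log\varepsilon| .
$$
This proves \eqref{eq:lower}. It implies the first bound in (1), because $\eta\ge\chi$. When $\chi<2C_0^2$, that bound follows from $n_\varepsilon(B')\ge1$.

For (2), let $u\in V_h$. We have $\|u\|_\Gamma^2\le\|\partial_3u\|_{\Omega_i}^2$ and $h\|u\|_\Gamma^2\lesssim\|u\|_{\Omega_i}^2$. Together with \eqref{eq:trace} and \eqref{eq:beta}, these give $\beta\|u\|_\Gamma^2\lesssim a(u,u)$. Lemma~\ref{lm:b} then yields $b(u)\lesssim(\alpha^2+\chi)a(u,u)$, so that $\lambda_{\min}(BA)\gtrsim_\alpha\chi^{-1}$. The largest eigenvalue is at most $1$ for the V-cycle and at most $4L$ for BPX. The classical estimate $n_\varepsilon(B)\lesssim\sqrt{\kappa(BA)}\,|\log\varepsilon|$ gives (2). Combined with (1) for $m=0$, it also gives the last assertion.
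\end{proof}

Lemma~\ref{lm:chi} translates the theorem into the parameters used in \cite{KXZ}.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{th:main}, let $n^*$ be the maximum of $n_{1/2}(B)$ over all coefficients with prescribed contrasts $\cJ(\omega)$ and $\cJ(\rho)$. Then
\begin{align*}
n^*&\simeq_\alpha\cJ_h^{1/4}&&\text{for the V-cycle,}\\
\cJ_h^{1/4}\lesssim_\alpha n^*&\lesssim_\alpha\cJ_h^{1/4}|\log h|^{1/2}&&\text{for BPX.}
\end{align*}
Moreover, for coefficients proportional to
$$
\omega_1=h,\qquad\rho_1=h^{-1},\qquad\omega_2=\rho_2=1,
$$
every SPD preconditioner $B'$ with $\operatorname{rank}(B'-B)\le m$ satisfies
$$
n_{1/2}(B')\gtrsim_\alpha(m+1)^{-1/2}h^{-1/4}.
$$
\end{corollary}

\begin{remark}
Modifications of bounded rank include an exact solve on any fixed level. They also include additive or symmetric multiplicative corrections on an arbitrary subspace of fixed dimension. For fixed contrasts that both exceed a constant depending on $s$ and $\alpha$, the full Chebyshev rate is attained as well. Indeed, with the coefficients of Lemma~\ref{lm:chi}(2), estimate \eqref{eq:lower} shows that the V-cycle has
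$$
n_\varepsilon(B)\simeq_\alpha\min\{\cJ(\omega),\cJ(\rho)\}^{1/4}|\log\varepsilon|
$$
for each $\varepsilon\le1/2$, once $h$ is small enough.
\end{remark}

\begin{remark}
The growth in $h$ is not caused by the stretching of the mesh. On the same meshes, the V-cycle has $n_{1/2}(B)\lesssim_\alpha1$ throughout case (C1), by Lemma~\ref{lm:chi}(1). The condition $\alpha\ge\alpha_0$ serves only to make the bands of consecutive levels overlap, and we have not evaluated $\alpha_0$. Our proof does not cover $\alpha=1$, orderings of the vertices without the reflection symmetries, or two space dimensions. The lower bounds concern the worst right-hand side, and the upper bounds are proved only for the two-layer box.
\end{remark}

\end{document}
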